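# Denoising and Change Point Recovery by the Fused Lasso under Arbitrary Exchangeable Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast rates for the fused lasso with a general design matrix have been derived from restricted isometry conditions or from sub-Gaussian rows. We ask what remains when the design is arbitrary and only the order of its columns is random. Suppose that the coefficient vector has length $p$ and $s$ well-separated change points, with $\log s=o(\sqrt{\log p})$. We show that the ideally tuned constrained fused lasso has prediction risk at most $\{1+o(1)\}\sigma^2s\log p$ for every design with exchangeable columns. No assumption is made on moments, independence, conditioning or sample size. For every such design in general position, $s\log p$ is also the sharp sample size threshold for exact recovery from noiseless data. Above this threshold, the risk bound is attained at low noise, and the expected number of estimated change points is again asymptotic to $s\log p$. Non-asymptotic versions cover all $s$ and all spacings.

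## 1 INTRODUCTION

Ordered regression coefficients that change at only a few places are commonly estimated by the fused lasso (Tibshirani et al., 2005). We consider the model

$$y=Ax^*+\epsilon,\qquad A\in\mathbb R^{n\times p},\tag{1}$$

and the constrained estimator

$$\hat x\in\operatorname*{arg\,min}\{\|y-Ax\|^2:\ \|Dx\|_1\le V\},\qquad (Dx)_t=x_t-x_{t+1}.\tag{2}$$

Suppose that $x^*$ has $s$ change points with spacings of order $p/s$, and that $V=\|Dx^*\|_1$. For the identity design, the risk of (2) is $O\{\sigma^2s\log(p/s)\}$ (Guntuboyina et al., 2020). For sub-Gaussian designs, $O(s\log^2p)$ noiseless observations suffice for exact recovery (Genzel et al., 2022), although about $\sqrt{sp}$ are needed without a spacing condition (Cai and Xu, 2015).

The closest paper to ours is Wang et al. (2022). They bound the squared estimation error of (2) by a multiple of $\sigma^2s\log(p\vee n)\log\{p/(s+1)\}$ under a restricted isometry condition. They verify this condition for sub-Gaussian rows when $p$ is polynomial in $n$.

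Their supplementary tables contain a regularity that such a bound does not explain. With $p=1000$ and nine equally spaced change points, the average number of surplus change points lies between 41 and 44 in all ten settings with an isotropic Gaussian design. It lies between 39 and 47 in all ten settings with a band design. The design hardly matters, and the counts are close to $9\log100\approx41$. This suggests a question.

> Does the fused lasso need anything from the design, other than that the order of the columns is unrelated to the signal?

The lasso certainly does. If $A$ reads $n$ randomly chosen coordinates, it misses a given $1$-sparse vector with probability $1-n/p$. Even for independent entries, uniform sparse recovery at the optimal sample size requires a number of moments that grows with $p$ (Lecué and Mendelson, 2017). The universality theorem of Oymak and Tropp (2018) assumes independent entries with more than four moments. It locates thresholds only to within $o(p)$, which is too coarse here.

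Distribution-free results are known for *monotone* signals. Soloff et al. (2019) treat isotonic regression with exchangeable noise. Kabluchko et al. (2017) and Kabluchko and Marynych (2022) compute face probabilities of convex hulls of random walks, which govern recovery under a monotonicity constraint. These exact formulae do not extend to (2), whose success probability does depend on the design (Remark 1). We show that this dependence is confined to a remainder term. Our contributions are as follows.

- Theorem 1 is an oracle inequality for the prediction risk of (2). It holds for every design with exchangeable columns and every $V>0$.
- Theorem 2 shows that its leading term, including the constant, is attained by every such design in general position with enough rows.
- Theorem 3 gives a distribution-free threshold for exact recovery, with a Gaussian transition profile when $s$ is fixed. Proposition 4 shows that the same quantity counts the estimated change points.

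### 1.1 Notation and Problem Setup

We write $\|\cdot\|$ for the Euclidean or operator norm, $\mathbf 1_B$ for the indicator vector of a set $B$, and $c,C$ for positive absolute constants. For a non-constant $x\in\mathbb R^p$, let
$$S(x)=\{t:x_t\ne x_{t+1}\}=\{t_1<\dots<t_s\},\qquad t_0=0,\quad t_{s+1}=p.$$
Define

$$\Delta=\min_{0\le i\le s}(t_{i+1}-t_i),\qquad m=p/\Delta\ge s+1,\qquad \lambda(x)=s\log\Delta .$$

For $\delta\in(0,1/2]$, our remainder term is

$$R(x,\delta)=\sqrt{\lambda(x)L}+mL^2,\qquad L=\log\Big(\frac{m\log p}{\delta}\Big)\ge1,$$

and we put $R(x)=R(x,1/2)$. We abbreviate $\lambda=\lambda(x^*)$, $R=R(x^*)$ and $V^*=\|Dx^*\|_1$.

**Model 1.** The data satisfy (1), where $\epsilon\sim\mathcal N(0,\sigma^2I_n)$ is independent of $A$. The law of $A$ is invariant under permutations of its columns.

Model 1 includes i.i.d. columns from any distribution on $\mathbb R^n$, equicorrelated covariates, and any fixed matrix whose columns are put in random order. It also covers the identity design, since permuting its columns only relabels the observations.

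**Definition 1 (Generic design).** A matrix $A$ with $n\le p$ is *generic* if the following hold for all disjoint non-empty sets $B_1,B_2,\ldots\subset\{1,\dots,p\}$.

- (G1) For $k\le n$, the vectors $A\mathbf 1_{B_1},\dots,A\mathbf 1_{B_k}$ are linearly independent.
- (G2) For $\theta\neq0$, the numbers $\theta^\top A\mathbf 1_{B_1},\dots,\theta^\top A\mathbf 1_{B_{n+1}}$ are not all integers.

These conditions exclude a Lebesgue null set, so a design with $n\le p$ and a joint density is almost surely generic.

## 2 DENOISING

### 2.1 An Upper Bound for Every Exchangeable Design

**Theorem 1.** *Under Model 1, for all $n$, all $x^*\in\mathbb R^p$ and all $V>0$,*

$$\mathbb E\|A(\hat x-x^*)\|^2\le\inf_{x:\,\|Dx\|_1=V}\Big[\mathbb E\|A(x-x^*)\|^2+\sigma^2\{\lambda(x)+CR(x)\}\Big].$$

*In particular, if $V=V^*>0$, the risk is at most $\sigma^2(\lambda+CR)$.*

Under the spacing condition $\Delta\asymp p/s$ of Wang et al. (2022), we have $m\asymp s$. The bound at $V=V^*$ is then $\{1+o(1)\}\sigma^2s\log p$ whenever $\log s=o(\sqrt{\log p})$. For all $s\le p^{1-c}$, it is at most of the order that they obtain under restricted isometry. Their loss is $\|\hat x-x^*\|^2$, which cannot be controlled under Model 1 alone because $A=0$ is allowed.

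Theorem 1 also covers $V<V^*$, a case they leave open. Taking $x=(V/V^*)x^*$ shows that a mistuned constraint adds at most $(1-V/V^*)^2\,\mathbb E\|Ax^*\|^2$ to the bound.

### 2.2 A Matching Lower Bound

**Theorem 2.** *Assume Model 1, with $A$ almost surely generic and $V=V^*>0$. Then*

$$\min(n,\lambda)-\sqrt\lambda-2s-1\ \le\ \lim_{\sigma\to0}\frac{\mathbb E\|A(\hat x-x^*)\|^2}{\sigma^2}\ \le\ \min(n,\lambda+CR).$$

When $n\ge\lambda$ and $R=o(\lambda)$, all generic exchangeable designs therefore have the same low-noise risk to first order. This applies equally to the identity, to a matrix with i.i.d. Cauchy entries, and to a nearly rank-one matrix with shuffled columns.

## 3 CHANGE POINT RECOVERY

### 3.1 The Sample Size for Exact Recovery

We say that *exact recovery* holds if $x^*$ is the only solution of (2) when $\sigma=0$ and $V=V^*$. Equivalently, $x^*$ is the only minimiser of $\|Dx\|_1$ subject to $Ax=Ax^*$, a program that needs no tuning.

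**Theorem 3.** *Assume Model 1, with $A$ almost surely generic and $x^*$ non-constant. Let $\delta\in(0,1/2]$.*

1. *If $n\ge\lambda+CR(x^*,\delta)$, exact recovery has probability at least $1-\delta$.*
2. *If $n\le\lambda-2s-\sqrt{2\lambda\log(1/\delta)}$, it has probability at most $\delta$.*
3. *Let $p\to\infty$ with $s$ fixed and $m$ bounded. If $(n-s\log p)/\sqrt{s\log p}\to\alpha\in\mathbb R$, its probability tends to $\Phi(\alpha)$, where $\Phi$ is the standard normal distribution function.*

For fixed $\delta$, the sample size in part 1 is always $O(m\log^2p)$, which is the bound of Genzel et al. (2022) for sub-Gaussian designs. For bounded $m$, part 1 removes one logarithm from their bound and gives the exact constant. In that case $p$ may be as large as $\exp[\{1-o(1)\}n/s]$.

The proof constructs a vector in the row space whose partial sums stay in $[-1,1]$ and touch the boundary at the change points. Concentration is of no use very close to a change point. There we use a combinatorial identity, which replaces the constraints on partial sums by one linear equation for each cycle of a random permutation. The term $\lambda$ counts these cycles. A further $O(mL^2)$ dimensions suffice to control the partial sums elsewhere.

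**Remark 1 (The remainder cannot be $o(m)$).** Let $x^*$ be the indicator of $(\Delta,2\Delta]$, with $p\ge3\Delta$, and let $A$ read $n$ randomly chosen coordinates. With probability at least $1-n/m$ we have $Ax^*=0$, so the row space contains no subgradient of $\|D\cdot\|_1$ at $x^*$. The subgradients form a compact set, so this persists under a small generic perturbation of the matrix being shuffled. Some generic exchangeable designs thus need $n\ge(1-\delta)m$.

### 3.2 The Number of Change Points

If (2) has several solutions, we choose one of least total variation.

**Proposition 4.** *Under the assumptions of Theorem 2, $\mathbb E|S(\hat x)|\le\min(n,\lambda+CR)$ for every $\sigma>0$, and*

$$\liminf_{\sigma\to0}\mathbb E|S(\hat x)|\ge\min(n,\lambda)-\sqrt\lambda-2s-2 .$$

When $n\ge\lambda$ and $R=o(\lambda)$, the fused lasso thus reports about $\log\Delta$ change points for each true one at low noise. No generic exchangeable design removes the need for a filter such as those studied by Wang et al. (2022). Their tables agree with this count, although Proposition 4 does not formally cover them: they use a cross-validated penalised estimator, and band designs are not exchangeable.

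## 4 CONCLUSIONS

When the columns are exchangeable and generic, the quantity $s\log\Delta$ determines the sample complexity of the constrained fused lasso, its low-noise prediction risk and its number of estimated change points, each up to the remainder $R$. We do not know whether the term $mL^2$ in $R$ can be reduced to $mL$. That would give the order $s\log p$ for every $s$ when $\Delta\asymp p/s$.

---

## A ADDITIONAL NOTATION

Write $v(B)=\sum_{j\in B}v_j$, and let $v_B$ be the restriction of $v$ to $B$. The *walk* of $v\in\mathbb R^p$ is $u_t=v_1+\dots+v_t$.

Fix a non-constant $x$, and put $z_i=\operatorname{sign}(Dx)_{t_i}$ and $w=\lfloor\Delta/2\rfloor$. We call $v$ a *certificate* for $x$ if

$$u_p=0,\qquad u_{t_i}=z_i\ \text{ for all } i,\qquad |u_t|\le1\ \text{ for all }t.$$

When $u_p=0$, summation by parts gives $\langle v,x'\rangle=\sum_tu_t(Dx')_t$. The certificates are exactly the subgradients of $\|D\cdot\|_1$ at $x$.

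An independent uniform permutation of the columns does not change the law of $A$. By conditioning, it suffices to treat a fixed matrix whose columns, called *labels*, are placed on the positions $1,\dots,p$ in uniformly random order. Below, $\mathcal V$ is a fixed subspace of vectors indexed by labels, and walks are taken in this random order.

Let $Z_k$ be the total number of cycles of $s$ independent uniform permutations of $k$ objects. We use five standard facts.

**(T1)** List $k$ objects in uniformly random order, and cut before the $j$th with probability $1/j$, independently for $j=2,\dots,k$. The resulting partition has the law of the cycles of a uniform permutation (the Feller coupling; Arratia et al., 2003). In particular, $Z_k-s$ is a sum of independent Bernoulli variables, with mean $s\sum_{j=2}^k1/j$.

**(T2)** The Chernoff and Hoeffding bounds hold for sums of $[0,1]$-valued increasing functions of disjoint parts of a randomly permuted list, by negative association (Joag-Dev and Proschan, 1983). This includes sampling without replacement.

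**(T3)** If $F$ is convex and $1$-Lipschitz, and $\xi$ is a vector of independent random signs, then $\mathbb P\{F(\xi)>\mathbb EF(\xi)+t\}\le e^{-ct^2}$ (Boucheron et al., 2013, Theorem 6.10).

**(T4)** For fixed $M\times M$ matrices $B_i$, we have $\mathbb P\{\|\sum_i\xi_iB_i\|\ge t\}\le2Me^{-t^2/(2\varsigma^2)}$, where $\varsigma^2=\max(\|\sum_iB_iB_i^\top\|,\|\sum_iB_i^\top B_i\|)$ (Tropp, 2012).

**(T5)** Let $K\subset\mathbb R^\rho$ be a closed convex cone, with polar $K^\circ$, projection $\Pi_K$ and intrinsic volumes $\upsilon_j\ge 0$, which sum to one. For a standard Gaussian vector $g$,
$$\operatorname{sdim}K:=\mathbb E\|\Pi_Kg\|^2=\sum_jj\upsilon_j=\rho-\operatorname{sdim}K^\circ.$$
If $K$ is not a subspace, a uniformly random $k$-dimensional subspace meets $K\setminus\{0\}$ with probability $2(\upsilon_{\rho-k+1}+\upsilon_{\rho-k+3}+\cdots)$ (Amelunxen et al., 2014, Sections 3 and 5).

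## B PROOFS OF THE RESULTS IN SECTION 2

### B.1 Proof of Theorem 1

Let $\Omega$ be a disjoint union of finite sets $\Omega_i$. An *arrangement* $\pi$ is a linear order on each $\Omega_i$. We write $\omega$ for a permutation of $\Omega$ that preserves each $\Omega_i$. There are equally many $\pi$ and $\omega$. Define

$$\begin{aligned}\operatorname{Pos}(\pi)&=\{f\in\mathbb R^\Omega:\text{ on each }\Omega_i,\ f\text{ has sum zero and non-negative partial sums along }\pi\},\\ \operatorname{Zero}(\omega)&=\{f\in\mathbb R^\Omega:\ f(B)=0\text{ for every cycle }B\text{ of }\omega\}.\end{aligned}$$

**Lemma 5.** *Let $\mathcal C\subset\mathbb R^\Omega$ be compact and convex. There is a bijection $\omega\mapsto\pi(\omega)$ with the following properties.*

1. *The arrangement $\pi(\omega)$ is obtained by opening each cycle of $\omega$ at some element and concatenating.*
2. *$\mathcal C$ meets $\operatorname{Zero}(\omega)$ if and only if it meets $\operatorname{Pos}(\pi(\omega))$. In that case the three sets have a common point that depends on $\omega$ only through its partition into cycles.*

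*Consequently, a closed convex set meets $\operatorname{Zero}(\omega)$ and $\operatorname{Pos}(\pi)$ with the same probability when $\omega$ and $\pi$ are uniform.*

Identities of this kind go back to Spitzer (1956). The counting statement is a dual form of the region count of Zaslavsky (1977), and Bolotin and Zaporozhets (2026) give a version for convex hulls of partial sums. Matching chambers with faces by minimisation appears in Miles (1959), Kabluchko (2020) and Lofano and Paolini (2021). We give a proof because we also need the common point.

*Proof.* Assume that $\mathcal C\neq\emptyset$. The function $\psi(h)=\max_{f\in\mathcal C}\{\langle f,h\rangle-\|f\|^2/2\}$ is convex, and its gradient is the $1$-Lipschitz projection $\Pi_{\mathcal C}$. For $\tau>0$ and $\|h_0\|\le1$, put
$$F(h)=\psi(h)+\tau\|h-h_0\|^2/2.$$

For a partition $\mathcal P$ refining $\{\Omega_i\}$, let $h_{\mathcal P}$ minimise $F$ over the subspace of vectors that are constant on its parts. Then $g_{\mathcal P}=\nabla F(h_{\mathcal P})$ has sum zero on each part.

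If $P$ is the projection onto that subspace, then $Ph_0=h_{\mathcal P}+\tau^{-1}P\Pi_{\mathcal C}h_{\mathcal P}$. The right side is a Lipschitz function of $h_{\mathcal P}$, so it maps null subsets of the subspace to null subsets. We can therefore choose $h_0$ so that every $h_{\mathcal P}$ takes distinct values on distinct parts.

Let $\omega$ have cycle partition $\mathcal P$. Open each cycle just after a minimum of the partial sums of $g_{\mathcal P}$, so that these sums become non-negative. Within each $\Omega_i$, list the cycles in decreasing order of $h_{\mathcal P}$. This defines $\pi=\pi(\omega)$, and $g_{\mathcal P}\in\operatorname{Pos}(\pi)$.

By summation by parts, $\langle g_{\mathcal P},h\rangle\ge0=\langle g_{\mathcal P},h_{\mathcal P}\rangle$ for every $h$ that is non-increasing along $\pi$. So $h_{\mathcal P}$ is the unique minimiser of $F$ among such $h$. Thus $\pi$ determines $h_{\mathcal P}$, hence $\mathcal P$, hence $\omega$. The map is injective and therefore bijective.

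Let $\tau\to0$ along a sequence on which the bijection is constant and each $\Pi_{\mathcal C}h_{\mathcal P}$ converges to some $f_{\mathcal P}\in\mathcal C$. Suppose that $f\in\mathcal C$ lies in $\operatorname{Zero}(\omega)$ or in $\operatorname{Pos}(\pi)$. Then $\langle f,h_{\mathcal P}\rangle\ge0$, so $\psi(h_{\mathcal P})\ge-\|f\|^2/2$. Since $F(h_{\mathcal P})\le F(0)\le\tau/2$, we get $\tau\|h_{\mathcal P}-h_0\|^2\le\|f\|^2+\tau$. Therefore
$$g_{\mathcal P}-\Pi_{\mathcal C}h_{\mathcal P}=\tau(h_{\mathcal P}-h_0)\to0,$$
and $f_{\mathcal P}\in\operatorname{Zero}(\omega)\cap\operatorname{Pos}(\pi)$. For the last claim, intersect with a sufficiently large ball. ∎

**Lemma 6.** *If the entries of $f\ne0$ sum to zero and are put in uniformly random order, their partial sums $F_k$ satisfy $\mathbb P\{\max_k|F_k|>1/4\}\le Ce^{-c/\|f\|^2}$.*

*Proof.* Let $f$ have $N$ entries, and put $K=\lfloor N/2\rfloor$. Up to a middle term of size at most $\|f\|$, we have $2F_K=\sum_{j\le K}(f_j-f_{N+1-j})$. Given the unordered pairs, this is a sum with independent signs, so $\mathbb E\exp(cF_K^2/\|f\|^2)\le C$.

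The sequence $F_k/(N-k)$ is a martingale, so $|F_k|\le2|\mathbb E(F_K\mid f_1,\dots,f_k)|$ for $k\le K$. Doob's inequality handles these $k$, and time reversal handles the rest. ∎

**Lemma 7.** *Let the orthonormal vectors $\phi_i$ be divided into groups $1,\dots,M$, and let $P$ be an orthogonal projection. Suppose that $\nu_k=\sum_{i\text{ in group }k}\|P\phi_i\|^2\le\nu$ for all $k$. Let $X$ have $k$th column $\sum_{i\text{ in group }k}\xi_i\phi_i$, with independent random signs. For $\kappa\ge\max\{2,\log(2M)\}$, with probability at least $1-e^{-\kappa}$,*
$$\|X^\top PX-\operatorname{diag}(\nu_k)\|\le C(\sqrt{\kappa\nu}+\kappa).$$

*Proof.* Let $\eta$ be the $L_\kappa$ norm of the left side. The matrix there is a quadratic form in $\xi$ with no diagonal terms. Decoupling (Vershynin, 2018, Section 6.1) bounds $\eta$ by four times the $L_\kappa$ norm of $\|X^\top PX'\|$, where $X'$ is an independent copy of $X$.

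Given $X'$, apply (T4). Its variance parameter satisfies
$$\varsigma^2\le\max\{\|X'^\top PX'\|,\ \max_k\|Q_kPX'\|_F^2\},$$
where $Q_k$ projects onto the span of group $k$. Each $\|Q_kPX'\|_F$ is a convex $1$-Lipschitz function of the signs, with second moment at most $\|Q_kP\|_F^2=\nu_k$. By (T3), the maximum of these $M$ variables has $L_\kappa$ norm at most $C(\sqrt\nu+\sqrt\kappa)$.

It follows that $\eta\le C\sqrt\kappa(\sqrt\nu+\sqrt\eta+\sqrt\kappa)$, so $\eta\le C(\sqrt{\kappa\nu}+\kappa)$. Markov's inequality completes the proof. ∎

For $\zeta\in[3/4,5/4]^s$, let $\mathcal E(\zeta)$ be the event that some $v\in\mathcal V$ has a walk satisfying

$$\begin{gathered}u_p=0,\qquad |z_iu_{t_i}-\zeta_i|\le 1/(8s)\ \text{ for all }i,\\ -\tfrac12\le z_iu_t\le z_iu_{t_i}\ \text{ whenever }|t-t_i|\le w,\qquad |u_t|\le\tfrac12\ \text{ for all other }t.\end{gathered}\tag{3}$$

**Proposition 8.** *Let $\dim\mathcal V=n$, $\delta\in(0,1/2]$ and $\ell=\log(n/\delta)$. For an absolute constant $C_0$,*
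$$\mathbb P\{\mathcal E(\zeta)\}\ge\mathbb P\{Z_\Delta\le n-C_0m\ell^2\}-\delta .$$

*Proof.* We may assume that $n\ge C_0m\ell^2$. Put

$$\gamma=\sqrt{c_0/\ell},\qquad r=\lceil C_1\ell\rceil,\qquad d=\lceil600mr^2\rceil,\qquad b=\lfloor\delta\Delta/n^5\rfloor.$$

We choose $c_0$ small, then $C_1$ large, and finally $C_0$ large, so that in particular $d\le C_0m\ell^2$. Since $d\le n\le p=m\Delta$, we have $\Delta\ge600r^2$. Also $b\le w/2$.

Call an event *negligible* if its probability is at most $\delta/20$. We discard fewer than twenty such events. A union of at most $n$ events, each of probability at most $Ce^{-cr}$, is negligible.

The *blocks* are $I_i^-=(t_i-w,t_i]$ and $I_i^+=(t_i,t_i+w]$, each read outwards from $t_i$. Their union is the $i$th *window*. Put $z(I_i^-)=z_i$ and $z(I_i^+)=-z_i$, and let $zv$ be the vector equal to $z(I)v_I$ on each block $I$. Cut the positions outside the windows into at most $2m$ intervals of length at most $\Delta$, called *gaps*.

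**Step 1: from partial sums to cycles.** Condition on the label sets of the blocks and gaps, and let $\omega$ permute the labels of each block uniformly. Let $\mathcal F$ be the event that some $v\in\mathcal V$ satisfies:

- (a) $v(J)=0$ and $\|v_J\|\le\gamma$ for every window or gap $J$;
- (b) $|z(I)v(I)-\zeta_i|\le1/(8s)$ for $I=I_i^\pm$;
- (c) $(zv)(B)\ge0$ for every cycle $B$ of $\omega$.

We claim that $\mathbb P\{\mathcal E(\zeta)\}\ge\mathbb P(\mathcal F)-\delta/20$.

Let $\mathcal C$ consist of the vectors $f$ on the blocks such that $\|f_I\|\le\gamma$ for each block and $f\le zv$ coordinatewise for some $v\in\mathcal V$ satisfying (a) and (b). This set is compact and convex. On $\mathcal F$, subtracting its cycle averages from $zv$ gives a point of $\mathcal C\cap\operatorname{Zero}(\omega)$.

Realise the order within the blocks as $\pi(\omega)$ from Lemma 5. It is uniform because the map is a bijection. On $\mathcal F$ we obtain $f\in\mathcal C\cap\operatorname{Zero}(\omega)\cap\operatorname{Pos}(\pi(\omega))$ and an associated $v$, both depending only on the cycle partition. Given that partition, the cyclic orders and the orders within gaps are still uniform.

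Each partial sum of $f$ along $\pi(\omega)$ is a sum over an arc of a single cycle. By Lemma 6, a cycle $B$ has an arc sum exceeding $1/2$ with probability at most $Ce^{-c/\|f_B\|^2}$. The function $e^{-c/t}/t$ increases on $(0,c]$, so these probabilities sum to at most $Ce^{-c/\gamma^2}$ over a block. The same bound applies to the event that the walk of $v$ leaves $[-1/2,1/2]$ in a given gap. For small $c_0$, the union of these events is negligible.

Outside this union, $zv=f+(zv-f)$ has outward partial sums in $[0,z(I)v(I)+1/2]$ on each block $I$, because $zv-f\ge0$ and $f(I)=0$. These partial sums equal $z_i(u_{t_i}-u_t)$, and $z(I)v(I)=z_iu_{t_i}$. This gives (3).

**Step 2: merging the two sides of each change point.** Generate the cycles in each block by (T1), and add a cut after the $b$th listed label. The extra cut can only make (c) harder to satisfy.

Call the first $b$ labels the *head* of the block and the rest its *tail*. The head is partitioned into the cycles of a uniform permutation. The tail is independently partitioned into *pieces*. Let $H_i$ be the union of the two heads in window $i$.

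Condition on the label sets of the gaps, the pieces and the $H_i$. Let $\mathcal C'$ be the compact convex set of $v\in\mathcal V$ that satisfy (a) and

$$v(H_i)=0,\qquad (zv)(\text{tail of }I_i^\pm)=\zeta_i,\qquad (zv)(B)\ge0\ \text{ for each piece }B.\tag{4}$$

This set does not depend on how each $H_i$ is split into two heads.

We first check (b). Let $P_0$ project onto $\mathcal V\cap\mathbf 1^\perp$. For $v\in\mathcal C'$ and a head $H$, condition (a) gives $|v(H)|\le\sqrt{3m}\,\|P_0\mathbf 1_H\|$. Unconditionally, $H$ is a uniform $b$-subset, so $\mathbb E\|P_0\mathbf 1_H\|^2\le nb/p$. By Markov's inequality, all of $\mathcal C'$ satisfies (b) except with probability at most $384s^3nb/\Delta$, which is negligible.

Now consider the conditional probabilities that some $v\in\mathcal C'$ has the following properties.

- $\mathsf p_1$: $zv$ has a non-negative sum on each cycle of each head.
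- $\mathsf p_2$: $zv$ has non-negative partial sums along a uniform order of each head.
- $\mathsf p_3$: $z_iv$ has non-negative partial sums along a uniform order of each $H_i$.
- $\mathsf p_4$: $v$ has sum zero on each cycle of a uniform permutation of each $H_i$.

Lemma 5, applied to the closed convex set $\{f:f\le zv\text{ on the heads for some }v\in\mathcal C'\}$, gives $\mathsf p_1=\mathsf p_2$. Applied to $\{(z_iv_{H_i})_i:v\in\mathcal C'\}$, it gives $\mathsf p_3=\mathsf p_4$.

To compare $\mathsf p_2$ and $\mathsf p_3$, take the first $b$ labels of $H_i$ as the left head, and the last $b$ in reverse order as the right head. Since $v(H_i)=0$, the event in $\mathsf p_3$ implies the event in $\mathsf p_2$.

We conclude that $\mathbb P(\mathcal F)\ge\mathbb E\mathsf p_4-\delta/20$. This also holds when $b=0$. The number $N$ of cycles in $\mathsf p_4$ is stochastically at most $Z_\Delta$. It remains to find the vector required in $\mathsf p_4$ on the event $N\le n-d$, outside negligible events.

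**Step 3: spreading the leverage.** Define the *leverage* of a subspace $U$ on a label set $B$ by $\Lambda_U(B)=\sum_{j\in B}\|P_Ue_j\|^2$, where $P_U$ projects onto $U$. The summands lie in $[0,1]$, increase with $U$, and sum over all labels to $\dim U$.

We have $\mathbb E\Lambda_{\mathcal V}(\bigcup H_i)=2sbn/p\le2\delta/n^4$. By (T1), the number of pieces in a tail is a sum of independent Bernoulli variables with mean at most $1+\log\{w/(b+1)\}\le1+5\ell$. Outside negligible events, therefore, $\Lambda_{\mathcal V}(\bigcup H_i)\le1$ and every tail has at most $r$ pieces.

Condition now only on the sets $H_i$, their cycles, and the sizes of the pieces. Choose a $d$-dimensional subspace $U\subset\mathcal V$ whose vectors have sum zero on all $N$ cycles. At least $p/2$ labels remain. They carry $U$-leverage between $d-1$ and $d$, and they fill the remaining slots in uniformly random order.

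Put $a=\lfloor w/(4r^2)\rfloor$, so that $\Delta/(24r^2)\le a\le\Delta/(8r^2)$. We organise the slots as follows.

- In each tail, choose $r$ disjoint *atoms* of $ra$ slots, each contained in one piece. This is possible because the tail has at least $2r^2a$ slots and at most $r$ pieces.
- In each window, couple the $r$ left atoms with the $r$ right atoms. This gives $M=sr$ *couples*. Match the slots of each couple into $ra$ left–right *pairs*, and divide these into $r$ *packets* of $a$ pairs.
- Fill each gap with as many further packets of $2a$ slots as it can hold.

The number of packets satisfies
$$Q\ge sr^2+\frac{p-2sw}{2a}-2m\ge mr^2/2 .$$
Call the part of a piece or gap that is not covered by packets its *remainder*. There are at most $2sr+2m\le Q$ remainders.

Let $U'\subset U$ consist of the vectors with sum zero on every packet and every remainder, and let $P$ project onto $U'$. Then $\dim U-\dim U'\le2Q$.

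The mean $U$-leverage of a packet lies between $25$ and $600$. By (T2), each packet has $U$-leverage at least $12$ with probability at least $7/8$. By (T2) again, at least $3Q/4$ packets do, outside a negligible event. Passing to $U'$ removes total leverage at most $2Q$, so at most $Q/4$ packets lose more than $8$. Thus at least half of the packets have $U'$-leverage at least $4$. Call them *good*.

Condition on the label sets of the remainders and on the unordered family of label sets of the packets. This fixes $U'$, while the assignment of these sets to packets remains uniform. By (T2), a given couple receives at least $r/4$ good packets except with probability $e^{-r/8}$.

The labels within different packets are arranged uniformly and independently. For a pair with labels $j<j'$, put $\phi=(e_j-e_{j'})/\sqrt2$. For a packet $B$ in a couple, let $Y=\sum\|P\phi\|^2$, summed over its pairs. The vectors $\phi$ are orthonormal, so $Y\le\Lambda_{U'}(B)$. Since $P\mathbf 1_B=0$,
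$$\mathbb EY=\frac{a}{2a-1}\Lambda_{U'}(B)\ge\tfrac12\Lambda_{U'}(B).$$
A good packet therefore has $Y\ge1$ with probability at least $1/3$.

Let $\nu_k$ be the sum of $\|P\phi\|^2$ over the pairs of couple $k$. Outside negligible events,

$$r/24\le\nu_k\le Cr\ \text{ for every couple},\qquad\Lambda_{U'}(J)\le Cr^2\ \text{ for every window or gap }J.\tag{5}$$

The lower bound is a Chernoff bound over the good packets. The upper bounds follow from (T2) applied to $\Lambda_U\ge\Lambda_{U'}$, whose mean is at most $600r$ on a couple and at most $2400r^2+1$ on $J$.

**Step 4: interpolation.** Condition on everything except which label of each pair is on the left. These orientations are independent random signs. They affect neither $U'$, nor (5), nor the label sets of the windows.

Let the $k$th column of $X$ be $(\mathbf 1_{\text{left atom}}-\mathbf 1_{\text{right atom}})/\sqrt2$ for couple $k$, and put $G=X^\top PX$. Apply Lemma 7 with $\kappa=C\ell$. For large $C_1$, it gives $G\succeq(r/48)I_M$ outside a negligible event. Define

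$$v=PXG^{-1}\beta,\qquad\beta_k=\sqrt2\,z_i\zeta_i/r\ \text{ for a couple }k\text{ in window }i.$$

Then $v\in U'$ and $X^\top v=\beta$. The sum of $v$ on each couple is zero, so $zv$ has sum $\zeta_i/r$ on each atom in window $i$. Also, $v$ has sum zero on all remainders, all gaps and all $N$ cycles. This gives (4) and the zero sums in (a).

It remains to bound $\|v_J\|$ for each window or gap. Let $P_J$ be the submatrix of $P$ with rows in $J$. The function $\|P_JX\|_F$ is convex and $1$-Lipschitz in the signs, with second moment at most $\Lambda_{U'}(J)$. By (5) and (T3), $\|P_JX\|_F\le Cr$ for all $J$, outside a negligible event.

Let $\Theta$ be an independent diagonal matrix of random signs. The matrix $X\Theta$ has the same law as $X$. Replacing $X$ by $X\Theta$ preserves $\|G^{-1}\|$ and $\|P_JX\|_F$, and it turns $v$ into $PXG^{-1}\Theta\beta$. Applying (T3) to $\Theta$ shows that, outside a negligible event,

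$$\|v_J\|\le C\sqrt\ell\,\|\beta\|_\infty\|G^{-1}\|\,\|P_JX\|_F\le C\sqrt\ell/r\qquad\text{for all }J.$$

The constant $C$ does not depend on $C_1$, so the right side is at most $\gamma$ for large $C_1$. Hence $v\in\mathcal C'$, as required. ∎

**Lemma 9.** *If the $2s$ events $\mathcal E(\mathbf 1\pm e_i/4)$ all occur, then $\mathcal V$ contains a certificate for $x$. If $\dim\mathcal V\ge\lambda(x)+C_*R(x,\delta)$ for a large absolute constant $C_*$, then $\mathcal V$ contains a certificate with probability at least $1-\delta$.*

*Proof.* Consider the $2s$ height vectors $h=(z_iu_{t_i})_{i\le s}$ supplied by these events. For every $\alpha\in\mathbb R^s\setminus\{0\}$, one of them satisfies
$$\langle\alpha,h-\mathbf 1\rangle\ge\|\alpha\|_\infty/4-\|\alpha\|_1/(8s)>0.$$
So $\mathbf 1$ lies in their convex hull. The corresponding convex combination of the vectors $v$ satisfies $u_p=0$ and the second line of (3), and it has $u_{t_i}=z_i$. It is a certificate.

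For the second claim, pass to a subspace of dimension $n_0=\lceil\lambda(x)+C_*R(x,\delta)\rceil$. Apply Proposition 8 with $\delta/(4s)$ in place of $\delta$. Then $\ell=\log(4sn_0/\delta)\le C(L+\log C_*)$, so $C_0m\ell^2\le C_*mL^2/2$ for large $C_*$.

By (T1), $\mathbb EZ_\Delta\le\lambda(x)+s$. Bernstein's inequality gives $Z_\Delta\le\lambda(x)+CR(x,\delta)$ except with probability $\delta/(4s)$. Each of the $2s$ events therefore fails with probability at most $\delta/(2s)$. ∎

*Proof of Theorem 1.* Fix $x$ with $\|Dx\|_1=V$. Let $\mathcal B=\{x':\|Dx'\|_1\le V\}$, and let $K$ be the polyhedral cone generated by $A\mathcal B-Ax$. The vector $A\hat x$ is the projection of $y$ onto $A\mathcal B$. As in Bellec (2018), the projection inequality gives

$$\|A(\hat x-x^*)\|^2-\|A(x-x^*)\|^2\le2\langle\epsilon,A(\hat x-x)\rangle-\|A(\hat x-x)\|^2\le\|\Pi_K\epsilon\|^2.\tag{6}$$

It suffices to bound $\mathbb E\operatorname{sdim}K$.

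Work inside the range of $A$, of dimension $\rho$ say, on which $A^\top$ is injective. A non-zero $\theta$ in this range belongs to $K^\circ$ if and only if $A^\top\theta$ is a positive multiple of a certificate. Let $E_k$ be an independent, uniformly random $k$-dimensional subspace of the range. Let $q_k$ be the probability, over $E_k$ and the order of the labels, that $A^\top E_k$ contains no certificate.

For a fixed order, (T5) shows that
$$\sum_{k=1}^\rho\mathbb P\{E_k\cap K^\circ\ne\{0\}\}=\sum_j2\lceil j/2\rceil\,\upsilon_j(K^\circ)\in[\operatorname{sdim}K^\circ,\ \operatorname{sdim}K^\circ+1],$$
unless $K^\circ$ is a subspace, in which case the left side equals $\operatorname{sdim}K^\circ$. Hence

$$\sum_{k=1}^\rho q_k\le\mathbb E\operatorname{sdim}K\le1+\sum_{k=1}^\rho q_k.\tag{7}$$

The range of $A$ does not depend on the order of the labels. Given $E_k$, we may thus apply Lemma 9 to $\mathcal V=A^\top E_k$. It gives $q_k\le\delta$ whenever $k\ge\lambda(x)+C_*R(x,\delta)$. Since $R(x,\delta)\le R(x)[1+\log\{1/(2\delta)\}]^2$ for $\delta\le1/2$,
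$$\sum_kq_k=\int_0^1\#\{k:q_k>\delta\}\,d\delta\le\lambda(x)+CR(x).$$
Together with (6) and (7), this proves the theorem. ∎

### B.2 Proof of Theorem 2

Let $\mathcal E_0$ be the event that some non-zero $v$ in the row space satisfies $z_iu_t\le z_iu_{t_i}$ for all $i$ and all $|t-t_i|\le w$. Every certificate has this property, as does every vector satisfying (3). Put $Z'=Z_{w+1}-s$. By (T1),

$$\lambda-2s\le\mathbb EZ'\le\lambda,\qquad\operatorname{Var}Z'\le\lambda.\tag{8}$$

The next bound is essentially contained in Theorem 2.1 of Kabluchko et al. (2017), and the device of adding one increment is theirs. We derive it from Lemma 5.

**Lemma 10.** *If $A$ satisfies (G1), then $\mathbb P(\mathcal E_0)\le\mathbb P\{Z'\le n\}$.*

*Proof.* Write $v=A^\top\theta$. The event concerns $2sw$ linear inequalities in $\theta$. By (G1), any $n$ or fewer of their coefficient vectors are independent, because differences of nested intervals are disjoint.

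Suppose that there is a non-zero solution $\theta$ but no strict solution. By Gordan's theorem, a non-trivial non-negative combination of the coefficient vectors vanishes. It involves more than $n$ of them, and each must be orthogonal to $\theta$, which is impossible. So a strict solution exists on $\mathcal E_0$. By scaling it, every translate $v_0+\mathcal V$ of the row space also contains a solution.

Choose $v_0$ so that no vector of $v_0+\mathcal V$ has sum zero on more than $n$ disjoint non-empty label sets. Almost every $v_0$ has this property.

Draw $k_i$ independently and uniformly from $\{0,\dots,w\}$. Let $\Omega_i$ consist of the labels in $(t_i-k_i,t_i+w-k_i]$ and one extra label. Arrange $\Omega_i$ by listing the left labels outwards from $t_i$, then the extra label, then the right labels inwards. Given the sets $\Omega_i$, this arrangement $\pi$ is uniform.

Map $v$ to the vector that equals $z_iv$ on the ordinary labels of $\Omega_i$ and has sum zero on $\Omega_i$. On $\mathcal E_0$, the image of $v_0+\mathcal V$ meets $\operatorname{Pos}(\pi)$. By Lemma 5, it meets $\operatorname{Pos}(\pi)$ and $\operatorname{Zero}(\omega)$ with equal probability. The latter requires that at most $n$ cycles avoid the extra labels, and the number of such cycles has the law of $Z'$. ∎

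*Proof of Theorem 2.* Take $x=x^*$ and $\epsilon=\sigma g$. Near $Ax^*$, the polyhedron $A\mathcal B$ coincides with $Ax^*+K$. For fixed $A$ and $g$, we therefore have $A(\hat x-x^*)=\sigma\Pi_Kg$ for all small $\sigma$. By (6) and dominated convergence, the limit in the theorem equals $\mathbb E\operatorname{sdim}K$, as in Oymak and Hassibi (2016). This is at most $n$, and it is at most $\lambda+CR$ by the proof of Theorem 1.

For the lower bound, $A^\top E_k$ has the law of the row space of $\Gamma A$, where $\Gamma$ is a $k\times n$ standard Gaussian matrix. The matrix $\Gamma A$ satisfies (G1) almost surely, so Lemma 10 gives $q_k\ge\mathbb P\{Z'>k\}$. By (7) and (8),
$$\mathbb E\operatorname{sdim}K\ge\mathbb E\min(Z',n)-1\ge\min(n,\lambda)-2s-\sqrt\lambda-1.\qquad∎$$

## C PROOFS OF THE RESULTS IN SECTION 3

**Lemma 11.** *Let $A$ be generic, let $v$ be a certificate in its row space, and put $T=\{t:|u_t|=1\}$. Then $|T|\le n-1$, and $A$ is injective on $\{x':S(x')\subset T\}$.*

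*Proof.* The set $T$ divides the positions into $|T|+1$ intervals, and $v\ne0$ has an integer sum on each. Apply (G2) and then (G1). ∎

*Proof of Theorem 3.* Exact recovery implies that the row space contains a certificate for $x^*$, by linear programming duality.

Conversely, let $v$ be such a certificate, and suppose that $Ax'=Ax^*$ and $\|Dx'\|_1\le V^*$. Then $\sum_tu_t(Dx')_t=\langle v,x^*\rangle=V^*$, so $S(x')\subset T$. Lemma 11 gives $x'=x^*$. Exact recovery is thus equivalent to the existence of a certificate in the row space.

Part 1 now follows from Lemma 9. Part 2 follows from Lemma 10, (8), and the Chernoff bound $\mathbb P\{Z'\le\mathbb EZ'-t\}\le e^{-t^2/(2\lambda)}$.

For part 3, (T1) shows that $Z'$ and $Z_\Delta$ are asymptotically normal, with mean and variance $s\log p+O(1)$. Lemma 10 gives $\mathbb P(\mathcal E_0)\le\Phi(\alpha)+o(1)$. In Proposition 8, take $\delta=1/n$, so that $m\ell^2=O\{(\log\log p)^2\}$. Each of the $2s$ events in Lemma 9 then has probability at least $\Phi(\alpha)-o(1)$.

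These events are all contained in $\mathcal E_0$, and $s$ is fixed, so their intersection has probability $\Phi(\alpha)+o(1)$. Exact recovery contains this intersection and is contained in $\mathcal E_0$. ∎

*Proof of Proposition 4.* Let $\mathrm{df}$ be the dimension of the smallest face of $A\mathcal B$ containing $A\hat x$. This is almost everywhere the divergence of the projection onto $A\mathcal B$ (Tibshirani and Taylor, 2012). Stein's identity gives
$$\sigma^2\,\mathbb E\,\mathrm{df}=\mathbb E\langle\epsilon,A(\hat x-x^*)\rangle.$$
The projection inequality gives
$$\|A(\hat x-x^*)\|^2\le\langle\epsilon,A(\hat x-x^*)\rangle\le\|\Pi_K\epsilon\|\,\|A(\hat x-x^*)\|.$$
The inner product therefore lies between $\|A(\hat x-x^*)\|^2$ and $\|\Pi_K\epsilon\|^2$. By the proof of Theorem 2, $\mathbb E\,\mathrm{df}$ is at most $\mathbb E\operatorname{sdim}K$ and converges to it as $\sigma\to0$. It remains to show that $\mathrm{df}-1\le|S(\hat x)|\le\mathrm{df}$ almost surely.

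**Case 1.** Suppose that $y\notin A\mathcal B$. Then $\hat x$ maximises the non-zero linear functional $A^\top(y-A\hat x)$ over $\mathcal B$. Hence $\|D\hat x\|_1=V$, and a positive multiple of this functional is a certificate for $\hat x$. By Lemma 11, $A$ maps the face of $\mathcal B$ exposed by this functional bijectively onto the face of $A\mathcal B$ exposed by $y-A\hat x$. So $\mathrm{df}$ is the dimension of the smallest face of $\mathcal B$ containing $\hat x$, which is $|S(\hat x)|$.

**Case 2.** Suppose that $y\in A\mathcal B$. Since $y$ has a density given $A$, almost surely $\mathrm{df}=n$ and no vector with fewer than $n$ constant segments is mapped to $y$. Thus $|S(\hat x)|\ge n-1$. Our $\hat x$ minimises $\|Dx\|_1$ subject to $Ax=y$, so it is either constant or has a certificate in the row space. Lemma 11 then gives $|S(\hat x)|=n-1$. ∎
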